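\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\T}{\mathcal T_\alpha^*}
\newcommand{\hT}{\widehat{\mathcal T}_\alpha}
\newcommand{\hu}{\widehat u}
\newcommand{\hQ}{\widehat Q}
\newcommand{\sco}{\mathsf s}
\newcommand{\qm}{Q_{\max}}
\newcommand{\rmax}{R_{\max}}
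\newcommand{\TV}{\mathrm{TV}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of the Bellman Residual Bound for Conditional Flow Models in Offline Maximum Entropy Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline maximum entropy reinforcement learning, one can learn the reward and transition laws with probability flow ODEs and then fit the soft action-value function by minimizing an empirical Bellman residual over ReLU networks. Cheng, Jiao, Kang, Yang and Zhong (2026) proved a nonasymptotic risk bound for this estimator, with rate $\widetilde{\cO}(n^{-2\beta/(d+2\beta)})$ for $\beta$-H\"older densities in state-action dimension $d$.
We give a short proof of their theorem under the same assumptions. For operator learning, we pull a bounded test function backward through the Euler scheme. One integration by parts then bounds the total variation error, with no inverse of the Euler map, no density for the sampler, and no stability theory for transport equations. For value learning, we work with the square root of the risk. The error decomposition becomes a triangle inequality, and one concentration lemma controls all three sampling errors.
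The argument also improves the score, discretization and importance sampling terms of the bound.

\vspace{0.5cm}
\noindent{\bf KEY WORDS}: Maximum entropy RL, Bellman residual, Probability flow ODE, Total variation.
\end{abstract}

\section{Introduction}
Maximum entropy reinforcement learning (RL) adds an entropy bonus to the reward. The maximum over actions in the Bellman equation then becomes a log-partition integral \citep{haarnoja2017,geist2019}. When only offline data are available, this equation cannot be solved as it stands, because its expectations are taken under unknown reward and transition laws.

\citet{cheng2026} replace these laws by conditional flow models. They simulate the models with the Euler scheme, estimate the log-partition integral by importance sampling, and minimize the resulting Bellman residual over a class of deep networks. Their main result, Theorem~4.3 of that paper, bounds the true residual risk of the minimizer without a Bellman completeness condition.

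Most of their proof is spent on two tasks. The first is a total variation bound for the sampler. They show that each partial Euler step is a diffeomorphism, write a transport equation for the density of the sampler, apply an $L^1$ stability estimate, and bound the inverse map and its Jacobian. The second task is statistical. The residual sample, the simulated transitions and the proposal actions each get their own covering argument, and the operator error is estimated twice, once at the estimator and once at the optimal value function. This paper shows that both tasks can be done more directly.

\subsection{Contributions}
We prove the full theorem of \citet{cheng2026}. Beyond textbook facts, we quote only the standard approximation and covering bounds for ReLU networks, which the original proof also takes from the literature. There are two simplifications.

\begin{itemize}
\item We interpolate the Euler scheme from the end of each step instead of its beginning. We follow the exact path up to time $t$, take a shortened Euler step to the next grid point, and let the sampler finish. The expectation of a test function along this interpolation has an explicit derivative, in which the score error and the discretization error are evaluated at the same point $(x,t)$. The diffeomorphism argument, the estimates for the inverse map, the transport equation and its stability theorem are no longer needed.

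\item We compare square roots of sample means and population means. A single lemma of this kind handles the residual sample, the simulated transitions and the proposal actions. The error decomposition takes three lines, and it requires neither the population risk of the learned operator nor a separate operator bound at the optimal value function.
\end{itemize}
The resulting bound is also stronger than the original; see Remark~\ref{rem:compare}.

\subsection{Related Work}
\paragraph{Generative models for offline RL.}
The estimator, the assumptions and the theorem are due to \citet{cheng2026}, and theirs is the only earlier proof known to us. \citet{chen2026} analyze the corresponding estimator for unregularized RL with diffusion models. Both papers observe that the Bellman equation passes the smoothness of the densities to the optimal value function. We reuse this observation in Appendix~\ref{app:value}.

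\paragraph{Total variation bounds for flow samplers.}
The sampler analysis of \citet{cheng2026} follows \citet{huang2024}, who combine a forward interpolation of the numerical scheme with $L^1$ stability of transport equations. \citet{li2024} and \citet{guan2026} also interpolate forward and invert the numerical step. We keep one idea of \citet{huang2024}, which is to control the divergence of the score error by interpolating between derivatives. The form we need is the $L^1$ version of the inequality of \citet{landau1914}, and we include its proof.

Propagating a test function backward is the classical method of weak error analysis \citep{talay1990}. Treating a numerical step as the flow of a modified field is also classical \citep[Chapter~IX]{hairer2006}. Closer to our setting, \citet[Proposition~D.3]{anand2026} bound the Euler error in total variation by test functions, integration by parts and a second order Taylor expansion, for the exact velocity of an empirical target. Our interpolation needs one time derivative, and it treats the Euler error and the time-integrated error of a learned score in the same identity.

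\paragraph{Concentration of square roots.}
\citet{okamoto1959} showed that the square root of a binomial proportion has Gaussian tails. The convexity argument of \citet{hoeffding1963} extends this to bounded variables, and Lemma~\ref{lem:root} is a uniform version. Comparisons of empirical and population $L^2$ norms are standard in least squares regression \citep[Chapter~11]{gyorfi2002}. What we add is the observation that this one inequality covers every sampling error in the problem.

\section{Preliminaries}
\subsection{Entropy-Regularized Markov Decision Processes}
Let $\cS=[0,1]^{d_s}$, $\cA=[0,1]^{d_a}$ and $d=d_s+d_a$. Given $w=(s,a)\in\cS\times\cA$, the environment produces a reward $R\in[0,\rmax]$ and a next state $S'\in\cS$. Fix a discount factor $\gamma\in[0,1)$ and a temperature $\alpha>0$. The soft value and the soft optimal Bellman operator are
\[
V_Q(s)=\alpha\log\int_{\cA}e^{Q(s,a)/\alpha}\,da,\qquad
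\T Q(w)=\E\big[R+\gamma V_Q(S')\mid w\big].
\]
Put $\qm=(\rmax+\alpha H_{\max})/(1-\gamma)$, where $H_{\max}\ge0$ bounds the policy entropy. We use only the inequality $\rmax+\gamma\qm\le\qm$. The map $Q\mapsto V_Q$ is monotone, commutes with adding constants, and sends $0$ to $0$. Hence
\begin{equation}\label{eq:lip}
\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty,\qquad \|V_Q\|_\infty\le\|Q\|_\infty .
\end{equation}
So $\T$ is a $\gamma$-contraction that preserves the ball $\{\|Q\|_\infty\le\qm\}$, and its fixed point $Q^*$ lies in this ball. With $\mu$ the law of $w$ under the behavior policy, the Bellman residual risk is
\[
\cL(\T;Q)=\|\T Q-Q\|_{L^2(\mu)}^2,\qquad\text{and}\qquad \cL(\T;Q^*)=0 .
\]

\subsection{Probability Flow ODEs}\label{sec:flow}
Fix $w$, and let $X$ be either $R$ or $S'$ under its conditional law. Let $\cX\subset\R^q$ be the corresponding cube, $[0,\rmax]$ or $\cS$. For an independent standard Gaussian $\xi$ with density $\varphi$, set $X_t=tX+\sqrt{1-t}\,\xi$. We write $p_1$ for the density of $X$. For $t<1$, the density of $X_t$ is
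\begin{equation}\label{eq:pt}
p_t(x)=(1-t)^{-q/2}\,\E\,\varphi\Big(\frac{x-tX}{\sqrt{1-t}}\Big).
\end{equation}
Let $\kappa_t=(2-t)/(2t)$. Then $\dot X_t=X_t/t-\kappa_t\xi/\sqrt{1-t}$, and \eqref{eq:pt} gives $\nabla\log p_t(x)=-\E[\xi\mid X_t=x]/\sqrt{1-t}$. The velocity of the probability flow is therefore
\begin{equation}\label{eq:velocity}
u_t^*(x):=\E[\dot X_t\mid X_t=x]=\frac xt+\kappa_t\nabla\log p_t(x).
\end{equation}

\subsection{ReLU Deep Neural Networks}
For a sample size $n\ge2$ and a smoothness $\beta>0$, let $\cQ$ be the class of ReLU networks $Q:[0,1]^d\to[-\qm,\qm]$ whose number of nonzero parameters, depth, width and parameter magnitudes are at most
\begin{equation}\label{eq:arch}
\mathcal C=\cO\big(n^{\frac d{d+2\beta}}\log n\big),\quad
\mathcal D=\cO(\log n),\quad
\mathcal W=\cO\big(n^{\frac d{d+2\beta}}\big),\quad
\mathcal B=\cO\big(n^{\frac d{d+2\beta}}\big).
\end{equation}
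As in \citet{cheng2026}, the constants in \eqref{eq:arch} are taken large enough for $\cQ$ to contain the approximating network, which appears in Appendix~\ref{app:value}.

\begin{definition}[H\"older class]
Let $r=\lceil\beta\rceil-1$. A function on a box belongs to $\mathcal H^\beta(\Sigma)$ if its partial derivatives of orders $0,\dots,r$ are bounded by $\Sigma$, and those of order $r$ are $(\beta-r)$-H\"older with constant $\Sigma$.
\end{definition}

\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm of a vector or an array, $\jx=1+|x|$, and $\|\cdot\|_1$ for the Lebesgue $L^1$ norm. The operators $\nabla$, $\partial_j$ and $\dv$ act on $x$. The total variation distance between the laws of $Y$ and $Y'$ is
\[
\TV(Y,Y')=\tfrac12\sup\big\{|\E g(Y)-\E g(Y')|: g\in C_c^1(\R^q),\ \|g\|_\infty\le1\big\}.
\]
The supremum is unchanged if $g$ ranges over all Borel functions bounded by $1$, and for densities $p,p'$ the distance equals $\int(p-p')_+$. For an integer $N\ge1$, put
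\[
\eta_N=\frac1N\,n^{\frac d{d+2\beta}}\log^2n\,\log(Nn),
\qquad\text{so that}\qquad
\eta_n=2n^{-\frac{2\beta}{d+2\beta}}\log^3n .
\]
Constants hidden in $\lesssim$ depend only on $d$, $\beta$, $\Sigma$, $\rmax$, $\alpha$, the constants in \eqref{eq:arch}, and the constants $c_0,c_1,c_2$ introduced below.

\section{Flow-Based Soft Value Learning}
We recall the estimator of \citet{cheng2026}.

\paragraph{Conditional Flow Learning.}
For each of $X=R$ and $X=S'$, a training stage returns an estimate $\sco_t(x)$ of $\nabla\log p_t(x)$. Like $p_t$, it depends on $w$, which we suppress. Fix $0<\tau<1/2$ and a grid $\tau=t_1<\dots<t_K=1-\tau$ with constant step $\Delta$. The sampler draws $\widehat X_{t_1}$ from $\cN(0,(1-\tau)I_q)$ and iterates
\[
\widehat X_{t_{k+1}}=\widehat X_{t_k}+\Delta\,\hu_{t_k}(\widehat X_{t_k}),
\qquad \hu_t(x)=\frac xt+\kappa_t\sco_t(x).
\]
It returns $\widehat X_{t_K}$ clipped coordinatewise to $\cX$. Running both samplers $m$ times, on independent Gaussian inputs that are independent of the training, gives pairs $(\widehat R_i,\widehat S_i')$, $i\le m$. These pairs are functions of $w$.

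\paragraph{Operator Construction and Residual Minimization.}
Independently, draw i.i.d.\ actions $\widetilde A_1,\dots,\widetilde A_M$ from a density $f$ on $\cA$ with $0<c_1\le f\le c_2$. Define
\[
\widehat V_Q(s)=\alpha\log\Big[\frac1M\sum_{j=1}^M\frac{e^{Q(s,\widetilde A_j)/\alpha}}{f(\widetilde A_j)}\Big],
\qquad
\hT Q(w)=\frac1m\sum_{i=1}^m\big[\widehat R_i+\gamma\widehat V_Q(\widehat S_i')\big].
\]
The value learning sample $W_1,\dots,W_n$ is i.i.d.\ with law $\mu$ and independent of all the preceding variables. With $\|g\|_n^2=n^{-1}\sum_ig(W_i)^2$, the estimator is a measurable minimizer
\[
\hQ\in\arg\min_{Q\in\cQ}\|\hT Q-Q\|_n^2 .
\]

\section{Theoretical Analysis}
The assumptions are those of \citet{cheng2026}. Each is imposed for both $X=R$ and $X=S'$.

\begin{assumption}\label{ass:support}
For every $w$, the density $p_1$ vanishes outside $\cX$.
\end{assumption}

\begin{assumption}\label{ass:score}
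Let $\varepsilon_t=\big(\int|\sco_t-\nabla\log p_t|^2\,p_t\,dx\big)^{1/2}$. Averaged over the training and over $w\sim\mu$, it satisfies $\E\int_\tau^{1-\tau}\varepsilon_t^2\,dt\le\zeta^2$.
\end{assumption}

\begin{assumption}\label{ass:regular}
The map $(x,t)\mapsto\sco_t(x)$ is $C^2$ on $\R^q\times[\tau,1-\tau]$. Uniformly in $w$, we have $|\sco_t(x)|\le L_\tau\jx$, and the first and second partial derivatives in $(x,t)$ of its components are bounded by $L_\tau$. Here $L_\tau\le c_0/\tau$.
\end{assumption}

\begin{assumption}\label{ass:holder}
As a function of $(x,w)\in\cX\times[0,1]^d$, the density $p_1$ belongs to $\mathcal H^\beta(\Sigma)$.
\end{assumption}

Two quantities measure the errors of operator learning and of value learning:
\[
\cE(w)=\sup_{Q\in\cQ}\big|\hT Q(w)-\T Q(w)\big|,\qquad
U=\sup_{Q\in\cQ}\Big|\,\|\T Q-Q\|_n-\|\T Q-Q\|_{L^2(\mu)}\Big| .
\]
Both are measurable, since $\cQ$ is separable and the expressions are continuous in $Q$ for the supremum norm. We bound them in turn and then combine the bounds.

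\begin{theorem}\label{thm:operator}
Under Assumptions~\ref{ass:support}--\ref{ass:holder},
\[
\E\|\cE\|_{L^2(\mu)}^2\lesssim
\qm^2\Big(\frac\zeta{\tau^2}+\frac{\Delta^2}{\tau^6}+\tau^{\beta\wedge1}\Big)+\qm^2\eta_m+e^{2\qm/\alpha}\eta_M .
\]
\end{theorem}

\begin{theorem}\label{thm:value}
Under Assumptions~\ref{ass:support} and~\ref{ass:holder},
\[
\E U^2+\inf_{Q\in\cQ}\|Q-Q^*\|_\infty^2\lesssim\qm^2\eta_n .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:support}--\ref{ass:holder},
\begin{align*}
\E\big[\cL(\T;\hQ)-\cL(\T;Q^*)\big]
&\lesssim\qm^2n^{-\frac{2\beta}{d+2\beta}}\log^3n
+\qm^2\Big(\frac\zeta{\tau^2}+\frac{\Delta^2}{\tau^6}+\tau^{\beta\wedge1}\Big)\\
&\quad+\frac{\qm^2}m\,n^{\frac d{d+2\beta}}\log^2n\log(mn)\\
&\quad+\frac{e^{2\qm/\alpha}}M\,n^{\frac d{d+2\beta}}\log^2n\log(Mn).
\end{align*}
In particular, let $r_n=n^{-2\beta/(d+2\beta)}$, and suppose that $m,M=\Omega(n)$, $\tau=r_n^{1/(\beta\wedge1)}$, $\zeta\le r_n\tau^2$ and $\Delta\le r_n^{1/2}\tau^3$. Then, with a constant that also depends on those in $\Omega(n)$,
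\[
\E\big[\cL(\T;\hQ)-\cL(\T;Q^*)\big]\lesssim\big(\qm^2+e^{2\qm/\alpha}\big)\,n^{-\frac{2\beta}{d+2\beta}}\log^3n .
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~4.3 of \citet{cheng2026} has $\zeta\tau^{-4}$, $\Delta^2\tau^{-8}\log^2\tau$ and $e^{4\qm/\alpha}$ where Theorem~\ref{thm:main} has $\zeta\tau^{-2}$, $\Delta^2\tau^{-6}$ and $e^{2\qm/\alpha}$. The other terms agree. Their parameter choice is the same $\tau$ with $\zeta=r_n\tau^4$ and $\Delta=r_n^{1/2}\tau^4$, which satisfies our conditions. Since $\tau<1/2$, both parts of their theorem follow. Their additional condition $\Delta=o(\tau^2)$ is not needed.
\end{remark}

\section{Conclusion}
The risk bound for flow-based soft value learning follows from one differentiation identity for the Euler sampler and one concentration inequality for square roots, together with the smoothness of the densities and standard facts about ReLU networks. The proof shows that a less accurate score and a coarser grid already give the rate $\widetilde{\cO}(n^{-2\beta/(d+2\beta)})$. We do not claim that the new powers of $\tau$ are optimal. As in the original theorem, the accuracy and regularity of the learned score are assumptions.

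\appendix
\section*{Appendix}
Appendix~\ref{app:outline} states four lemmas. Appendices~\ref{app:operator}--\ref{app:main} prove them together with the three theorems, and Appendix~\ref{app:aux} states the two quoted results on networks.

\section{Proof Outline}\label{app:outline}
The first lemma reduces Theorem~\ref{thm:main} to Theorems~\ref{thm:operator} and~\ref{thm:value}.

\begin{lemma}[Error decomposition]\label{lem:dec}
For every realization of the data,
\[
\cL(\T;\hQ)^{1/2}\le2\|\cE\|_n+2U+2\inf_{Q\in\cQ}\|Q-Q^*\|_\infty .
\]
\end{lemma}

The next two lemmas control the bias of the samplers. In both, $w$ and the trained score are fixed.

\begin{lemma}[Euler sampler]\label{lem:euler}
Under Assumptions~\ref{ass:support} and~\ref{ass:regular},
\[
\TV(\widehat X_{t_K},X_{1-\tau})\lesssim\tau+\frac1\tau\Big(\int_\tau^{1-\tau}\varepsilon_t\,dt\Big)^{1/2}+\frac\Delta{\tau^3}.
\]
\end{lemma}

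\begin{lemma}[Early stopping]\label{lem:stop}
Under Assumptions~\ref{ass:support} and~\ref{ass:holder}, $\TV(X_{1-\tau},X)\lesssim\tau^{(\beta\wedge1)/2}$.
\end{lemma}

The last lemma controls the sampling errors. We apply it with $N=m$, $N=M$ and $N=n$.

\begin{lemma}[Square roots of sample means]\label{lem:root}
Let $Z_1,\dots,Z_N$ be i.i.d. Let $\phi_Q$, $Q\in\cQ$, be measurable functions with values in $[0,B]$ such that $\|\phi_Q-\phi_{Q'}\|_\infty\lesssim B\|Q-Q'\|_\infty$. Write $\bar\phi_Q=N^{-1}\sum_i\phi_Q(Z_i)$. Then
\[
\E\sup_{Q\in\cQ}\Big(\sqrt{\bar\phi_Q}-\sqrt{\E\bar\phi_Q}\Big)^2\lesssim B\eta_N .
\]
\end{lemma}

\section{Proof of Theorem~\ref{thm:operator}}\label{app:operator}

\subsection{Proof of Lemma~\ref{lem:euler}}
\begin{proof}
Put $\lambda_t=1/(t\tau)$. The definition of $\hu_t$ and Assumption~\ref{ass:regular} give
\begin{equation}\label{eq:ubounds}
|\hu_t|\lesssim\lambda_t\jx,\quad
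|\nabla\hu_t|+|\nabla^2\hu_t|\lesssim\lambda_t,\quad
|\partial_t\hu_t|+|\nabla\partial_t\hu_t|\lesssim\lambda_t^2\jx .
\end{equation}
Since $X$ is bounded, differentiating \eqref{eq:pt} and substituting $x=tX+\sqrt{1-t}\,z$ gives
\begin{equation}\label{eq:pbounds}
\int\jx\,|\nabla^jp_t(x)|\,dx\lesssim(1-t)^{-j/2},\qquad j=0,1,2,3 .
\end{equation}
We may assume $\Delta\le c\tau^2$ for a small constant $c$, because otherwise the lemma follows from $\TV\le1$. Then $\Delta\lambda_t\le c$, and we choose $c$ so that $\Delta|\nabla\hu_t|\le1/2$.

\paragraph{The backward interpolation.}
Fix $g\in C_c^1(\R^q)$ with $\|g\|_\infty\le1$. Set $G_{t_K}=g$ and define, for $k=K-1,\dots,1$,
\[
G_t(x)=G_{t_{k+1}}\big(x+h\,\hu_t(x)\big),\qquad h=t_{k+1}-t,\quad t\in[t_k,t_{k+1}].
\]
Then $G_t$ is continuous in $t$, $\|G_t\|_\infty\le1$, and $G_\tau(\widehat X_{t_1})=g(\widehat X_{t_K})$. The gradient of $G_t$ is bounded, but its size will not enter any estimate.

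Let $J=I+h\nabla\hu_t$, so that $|J^{-1}|\lesssim1$. Let $v$ be the gradient of $G_{t_{k+1}}$ at $x+h\hu_t(x)$. By the chain rule, $\nabla G_t=J^\top v$ and $\partial_tG_t=-v\cdot(\hu_t-h\partial_t\hu_t)$. Define $e_t$ by
\begin{equation}\label{eq:e}
Je_t=h\big(\partial_t\hu_t+(\nabla\hu_t)\hu_t\big).
\end{equation}
Then $\hu_t-h\partial_t\hu_t=J(\hu_t-e_t)$, and hence $\partial_tG_t=-\nabla G_t\cdot(\hu_t-e_t)$. Put $F_t=p_t\sco_t-\nabla p_t$, so that $p_t(\hu_t-u_t^*)=\kappa_tF_t$. Between grid points, \eqref{eq:velocity} and an integration by parts give
\begin{equation}\label{eq:key}
\frac d{dt}\E\,G_t(X_t)
=\int\nabla G_t\cdot(u_t^*-\hu_t+e_t)\,p_t\,dx
=\int G_t\,\dv(\kappa_tF_t-p_te_t)\,dx .
\end{equation}
We may differentiate under the expectation because $|\frac d{dt}G_t(X_t)|$ is at most a constant multiple of $1+|\xi|$. We may integrate by parts because $F_t$, $p_te_t$ and their divergences are integrable, as the next two steps show.

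\paragraph{Bound the discretization term.}
By \eqref{eq:ubounds}, the right side of \eqref{eq:e} and its gradient are $\lesssim\Delta\lambda_t^2\jx$. Also $|\nabla J|\lesssim\Delta\lambda_t\lesssim1$. So \eqref{eq:e} and its derivative give $|e_t|+|\nabla e_t|\lesssim\Delta\lambda_t^2\jx$. By \eqref{eq:pbounds},
\[
\|\dv(p_te_t)\|_1\lesssim\Delta\lambda_t^2(1-t)^{-1/2}.
\]

\paragraph{Bound the score term.}
By Cauchy--Schwarz, $\|F_t\|_1\le\varepsilon_t$. By the product rule, Assumption~\ref{ass:regular} and \eqref{eq:pbounds},
\[
\|\partial_j^2F_t\|_1\lesssim\frac{L_\tau}{1-t}+\frac1{(1-t)^{3/2}}\lesssim\frac1{\tau(1-t)} .
\]
Taylor's formula with step $\ell>0$ in the $j$th coordinate, integrated over $x$, gives $\ell\|\partial_jF_t\|_1\le2\|F_t\|_1+\frac12\ell^2\|\partial_j^2F_t\|_1$. Optimizing over $\ell$ and summing over $j$, we obtain
\[
\|\dv F_t\|_1\lesssim\Big(\frac{\varepsilon_t}{\tau(1-t)}\Big)^{1/2}.
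\]

\paragraph{Integrate in time.}
We have $\|G_t\|_\infty\le1$, $\kappa_t\le1/t$ and $\int_\tau^{1-\tau}t^{-2}(1-t)^{-1}dt\le3/\tau$. Integrating \eqref{eq:key} and applying Cauchy--Schwarz to the score term yields
\begin{align*}
\big|\E g(X_{1-\tau})-\E G_\tau(X_\tau)\big|
&\lesssim\int_\tau^{1-\tau}\Big(\frac{\sqrt{\varepsilon_t}}{t\sqrt\tau}+\frac\Delta{t^2\tau^2}\Big)\frac{dt}{\sqrt{1-t}}\\
&\lesssim\frac1\tau\Big(\int_\tau^{1-\tau}\varepsilon_t\,dt\Big)^{1/2}+\frac\Delta{\tau^3}.
\end{align*}
Finally, $\E g(\widehat X_{t_K})=\E G_\tau(\sqrt{1-\tau}\,\xi)$, while $X_\tau=\sqrt{1-\tau}\,(\xi+y)$ with $y=\tau X/\sqrt{1-\tau}$. Conditioning on $X$ and using $\|\varphi(\cdot-y)-\varphi\|_1\le|y|\,\|\nabla\varphi\|_1$ gives $|\E G_\tau(X_\tau)-\E g(\widehat X_{t_K})|\lesssim\tau$. Add the two bounds and take the supremum over $g$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stop}}
\begin{proof}
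For $x\in\cX$, put $x'=(x-\sqrt\tau\,\xi)/(1-\tau)$. Then $|x'-x|\le\delta:=C\sqrt\tau\,(1+|\xi|)$ for a constant $C$. Conditioning on $\xi$ shows that $p_{1-\tau}(x)=(1-\tau)^{-q}\,\E p_1(x')\ge\E p_1(x')$. Therefore
\[
\TV(X_{1-\tau},X)=\int_{\cX}(p_1-p_{1-\tau})_+\,dx\le\E\int_{\cX}|p_1(x)-p_1(x')|\,dx .
\]
If $x'\in\cX$, the integrand is $\lesssim\delta^{\beta\wedge1}$. Otherwise it is at most $\Sigma$, and $x$ lies within distance $\delta$ of the boundary. Such points of $\cX$ have volume $\lesssim\delta$. The right side is thus $\lesssim\E[\delta^{\beta\wedge1}+\delta]\lesssim\tau^{(\beta\wedge1)/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:root}}
\begin{proof}
By scaling, take $B=1$. Fix $Q$ and put $y=(\E\bar\phi_Q)^{1/2}$. Convexity gives $\E e^{\theta\phi_Q(Z_1)}\le1+y^2(e^\theta-1)\le\exp\{y^2(e^\theta-1)\}$ for all real $\theta$. For $x,y>0$, choose $\theta=\log(x/y)$ and note that $\theta\ge1-y/x$. By Markov's inequality,
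\[
\mathbb P\big(\theta\bar\phi_Q\ge\theta x^2\big)\le e^{-N(\theta x^2-xy+y^2)}\le e^{-N(x-y)^2}.
\]
Taking $x=y\pm z$ gives $\mathbb P\big(|\bar\phi_Q^{1/2}-y|>z\big)\le2e^{-Nz^2}$ for $z>0$. The excluded cases are trivial: the lower tail is empty if $z\ge y$, and $\bar\phi_Q=0$ almost surely if $y=0$.

By Lemma~\ref{lem:cover} and \eqref{eq:arch}, $\cQ$ has a $(1/N)$-net whose cardinality $\cN$ satisfies $\log(2\cN)\lesssim N\eta_N$. By the union bound, the expected maximum of the squared deviations over this net is at most
\[
\int_0^\infty\min\{1,2\cN e^{-Nv}\}\,dv=\frac{1+\log(2\cN)}N\lesssim\eta_N .
\]
Since $|\sqrt x-\sqrt{x'}|\le|x-x'|^{1/2}$, replacing $Q$ by its nearest net point changes each square root by $\lesssim N^{-1/2}\lesssim\eta_N^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:operator}}
\begin{proof}
Fix $w$ and condition on the training. The pairs $Z_i=(\widehat R_i,\widehat S_i')$ are then i.i.d.\ in $[0,\rmax]\times\cS$. Put $\phi_Q(r,s')=\qm+r+\gamma V_Q(s')$, which lies in $[0,2\qm]$ by \eqref{eq:lip}. We have
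\[
\hT Q(w)-\T Q(w)=
\underbrace{\E\bar\phi_Q-\E\phi_Q(R,S')}_{\textbf{I}}
+\underbrace{\bar\phi_Q-\E\bar\phi_Q}_{\textbf{II}}
+\underbrace{\frac\gamma m\sum_{i=1}^m(\widehat V_Q-V_Q)(\widehat S_i')}_{\textbf{III}} .
\]

\paragraph{Bound Term I.}
Since $\phi_Q$ is the sum of a function of $r$ and a function of $s'$,
\[
\sup_Q|\textbf{I}|\le2\qm\big[\TV(\widehat R_1,R)+\TV(\widehat S_1',S')\big].
\]
Clipping fixes $X$ and cannot increase total variation, so Lemmas~\ref{lem:euler} and~\ref{lem:stop} bound both distances. Averaging over the training and $w$ gives $\E\int_\tau^{1-\tau}\varepsilon_t\,dt\le\zeta$, by Assumption~\ref{ass:score} and Cauchy--Schwarz. Hence the average of $\sup_Q\textbf{I}^2$ is $\lesssim\qm^2(\zeta\tau^{-2}+\Delta^2\tau^{-6}+\tau^{\beta\wedge1})$.

\paragraph{Bound Term II.}
By \eqref{eq:lip} and $\qm\ge\rmax$, Lemma~\ref{lem:root} applies with $B=2\qm$ and $N=m$. For $x,y\in[0,B]$ we have $(x-y)^2\le4B(\sqrt x-\sqrt y)^2$. Thus $\E\sup_Q\textbf{II}^2\lesssim\qm^2\eta_m$.

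\paragraph{Bound Term III.}
Fix $s'$. The function $a\mapsto e^{Q(s',a)/\alpha}/f(a)$ takes values between $b=e^{-\qm/\alpha}/c_2$ and $B=e^{\qm/\alpha}/c_1$, and it is $(B/\alpha)$-Lipschitz in $Q$. Its mean under $f$ is $e^{V_Q(s')/\alpha}$, and its sample mean is $e^{\widehat V_Q(s')/\alpha}$. For $x,y\ge b$ we have $(\log x-\log y)^2\le4(\sqrt x-\sqrt y)^2/b$. So Lemma~\ref{lem:root} with $N=M$ gives
\[
\E\sup_Q\big(\widehat V_Q(s')-V_Q(s')\big)^2\lesssim\frac Bb\,\eta_M\lesssim e^{2\qm/\alpha}\eta_M .
\]
The actions are independent of the $\widehat S_i'$, so Jensen's inequality gives the same bound for $\E\sup_Q\textbf{III}^2$.

\medskip
Averaging over the training and $w\sim\mu$ and adding the three bounds proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:value}}\label{app:value}
\begin{proof}
The residual $\T Q-Q$ is bounded by $2\qm$ and is $2$-Lipschitz in $Q$. Its square therefore lies in $[0,4\qm^2]$ and is $8\qm$-Lipschitz in $Q$. Lemma~\ref{lem:root} with $\phi_Q=(\T Q-Q)^2$ and $Z_i=W_i$ gives $\E U^2\lesssim\qm^2\eta_n$.

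Write $p_R$ and $p_{S'}$ for the two conditional densities. The equation $Q^*=\T Q^*$ reads
\[
Q^*(w)=\int_0^{\rmax}r\,p_R(r\mid w)\,dr+\gamma\int_{\cS}V_{Q^*}(x)\,p_{S'}(x\mid w)\,dx .
\]
The weights $r$ and $\gamma V_{Q^*}(x)$ do not depend on $w$, and their total absolute mass is at most $\rmax^2/2+\qm$. By Assumption~\ref{ass:holder} we may differentiate in $w$ under the integrals, so $Q^*/\qm\in\mathcal H^\beta\big((1+\rmax/2)\Sigma\big)$. Apply Lemma~\ref{lem:approx} to $Q^*/\qm$ with $N=\lceil n^{d/(d+2\beta)}\rceil$. Clip the resulting network to $[-1,1]$ with the layer $z\mapsto(z+1)_+-(z-1)_+-1$, which cannot increase the error, and multiply by $\qm$. This gives $Q\in\cQ$ with $\|Q-Q^*\|_\infty^2\lesssim\qm^2n^{-2\beta/(d+2\beta)}\lesssim\qm^2\eta_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Put $\rho(Q)=\|\T Q-Q\|_{L^2(\mu)}$ and $\widehat\rho(Q)=\|\hT Q-Q\|_n$. By the triangle inequality, $|\rho-\widehat\rho|\le\|\cE\|_n+U$ on $\cQ$. Since $\hQ$ minimizes $\widehat\rho$, we get $\rho(\hQ)\le\inf_{\cQ}\rho+2\|\cE\|_n+2U$. Finally, $\rho(Q)\le2\|Q-Q^*\|_\infty$, because $\T$ is a contraction that fixes $Q^*$.
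\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $W_i$ are independent of $\cE$, so $\E\|\cE\|_n^2=\E\|\cE\|_{L^2(\mu)}^2$. Square the inequality in Lemma~\ref{lem:dec}, take expectations, and insert Theorems~\ref{thm:operator} and~\ref{thm:value}. Since $\cL(\T;Q^*)=0$, this is the first bound. Under the additional conditions, each of $\zeta\tau^{-2}$, $\Delta^2\tau^{-6}$ and $\tau^{\beta\wedge1}$ is at most $r_n$. Also $\log(Nn)/N\le2\log(n)/N+1/n$ for every $N$, so $\eta_m+\eta_M\lesssim\eta_n$. The second bound follows.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
The first result is Theorem~5 of \citet{schmidthieber2020}, with its integer parameter $m$ taken to be $\lceil(1+\beta/d)\log_2N\rceil$, after raising $N$ to a constant if necessary.

\begin{lemma}[\citealp{schmidthieber2020}]\label{lem:approx}
Let $g\in\mathcal H^\beta(\Sigma)$ on $[0,1]^d$, and let $N\ge2$. There is a ReLU network $\psi$ with depth $\cO(\log N)$, width $\cO(N)$ and $\cO(N\log N)$ nonzero parameters, all in $[-1,1]$, such that $\|\psi-g\|_\infty=\cO(N^{-\beta/d})$. The constants depend only on $d$, $\beta$ and $\Sigma$.
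\end{lemma}

The second is Lemma~3 of \citet{suzuki2019}. It passes to subclasses, with centers in the subclass, by halving the radius.

\begin{lemma}[\citealp{suzuki2019}]\label{lem:cover}
Consider a class of ReLU networks on $[0,1]^d$ with at most $\mathcal C$ nonzero parameters, depth at most $\mathcal D$, width at most $\mathcal W$, and parameters bounded by $\mathcal B$, where $\mathcal W\ge d$ and $\mathcal B\ge1$. For $0<\delta\le1$, it has a $\delta$-net in the supremum norm whose cardinality $\cN$ satisfies
\[
\log\cN\lesssim\mathcal C\mathcal D\log(2\mathcal B\mathcal W\mathcal D/\delta).
\]
\end{lemma}

\end{document}
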